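\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ol}{\mathrm{ol}}
\newcommand{\eqd}{\mathrm{eq}}
\allowdisplaybreaks

\begin{document}

\title{Information Freshness with an Open-Loop Sampler: Bursts and a Phase Transition at Low Transmission Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a sampler and a transmitter, limited to average rates $f_s$ and $f_r$, that update a monitor over a slotted erasure channel with success probability $q$. Banerjee and Ulukus found an age-optimal policy for the case in which both devices react to feedback. We ask how to sample when only the transmitter does, so that the sampling times are fixed in advance. We answer asymptotically, as $f_r\to0$, in terms of the excess of the average age over the lower bound for unlimited sampling. If $qf_r\le f_s\le f_r$ and $f_s/q\to0$, the optimal excess equals, up to $o(f_r/f_s)$, the convexified error of one-sided quantization of a geometric variable. If $f_s/q\to\infty$, we give a formula for the optimal excess that is asymptotically exact whenever it diverges. This formula has a phase transition near $f_c=q/(4\pi^2f_r^3)$. Below $(24/25)^3f_c$, the optimum is approached by raised-cosine bursts of samples, to which the transmitter locks its phase. Above $(3456/3125)f_c$, it is approached by equidistant sampling, and in between by randomizing between the two. The converse covers all sampling schedules, periodic or not, and reduces the problem to the sharp Nash inequality. When $qf_r\ll f_s\ll f_r$, withholding feedback from the sampler multiplies the excess asymptotically by $4$ if $f_s\ll q$, by $(4\pi^2f_s/q)^{1/3}$ in the raised-cosine phase, and by $1/f_r$ in the equidistant phase. For $f_s$ of the order of $q$, we determine this factor only up to constants.
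\end{abstract}

\section{Introduction}
Monitoring and control applications act on the most recent measurement that has reached them. The age of information, which is the time elapsed since that measurement was taken, measures how current their view is \cite{survey}. In a generate-at-will system, the age is governed by a sampler, which decides when to measure, and a transmitter, which decides when to use the channel.

Banerjee and Ulukus \cite{BU} gave these two devices separate budgets: an average sampling rate $f_s$ and an average transmission rate $f_r$, over an erasure channel with success probability $q$. They proved that a mixture of at most three $(W,R)$ policies is optimal. A $(W,R)$ policy waits until the age reaches $W$, transmits until it succeeds, and takes a new sample for every $R$ attempts. Thus, the sampler is driven by the acknowledgments. This is not always possible. The sensor may run from a programmed timer and write to a buffer, or one sensor may feed many transmitters whose acknowledgments differ.

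In this work, we keep both budgets and give the feedback to the transmitter only. We call the sampler \emph{open-loop}, and ask which sampling schedule is best and how much freshness is lost. The natural candidate is equidistant sampling. It is open-loop, and it is optimal among all policies when transmissions are unconstrained \cite{BUeq}, and also when $f_s\le qf_r$ \cite{BU}. However, a transmitter with a small budget is idle most of the time, and samples taken while it is idle are mostly wasted. The sampler would rather concentrate its samples around the delivery times. These times perform a random walk because of the erasures. The transmitter can steer the walk back toward the samples, but this makes the inter-delivery times less regular, which again raises the age.

Earlier work does not address this tension. Sampling and transmission are chosen by a single informed controller in \cite{BU,gong,fount}, and the two devices share the same delayed feedback in \cite{BUdelay}. In \cite{ceran}, only transmissions are constrained. In \cite{wang,ramani}, updates come from an exogenous process whose timing pattern is not designed. The comparisons in \cite{feng,munari} remove the feedback from the entire source. To our knowledge, the design of an open-loop sampler for a rate-constrained closed-loop transmitter has not been studied.

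We measure performance by the excess of the average age over the lower bound of \cite{BU} for unlimited sampling. For $f_s\ge qf_r$ and $f_r\to0$, the excess is of lower order than the age itself, but it is the only part of the age that the sampler can influence. We first compute it for the jointly optimal policy when $qf_r\ll f_s\ll f_r$. We then treat a slow open-loop sampler, $f_s\ll q$, for which the problem becomes one of scalar quantization. Our main result concerns a fast sampler, $f_s\gg q$, in the range where the excess is large compared with one slot. There, periodic bursts with a raised-cosine profile are asymptotically optimal up to an explicit sampling rate, at which they fill $24/25$ of the period. After a short interval in which randomization is used, equidistant sampling becomes asymptotically optimal. The sharp constant for $f_s$ of the order of $q$ remains open.

The proofs borrow three classical ideas. The first is the point-density calculation of high-resolution quantization \cite{gray}. The second is that the control energy needed to hold a diffusion at a given density is proportional to its Fisher information \cite{DV,holland}. The third is the argument of Carlen and Loss for the sharp Nash inequality \cite{CL}, whose one-dimensional extremal is the raised cosine; see also \cite{BDS}. The main work is to show that no aperiodic schedule, and no transmitter that pauses to wait for samples, does better than these ideas suggest.

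\section{System Model and Problem Formulation}
We use the model of \cite{BU}, with $0<q<1$ and $0<f_s,f_r\le1$. In slot $t\geq1$, the sampler chooses $a_s(t)\in\{0,1\}$ and the transmitter chooses $a_r(t)\in\{0,1\}$. A transmission carries the latest sample and succeeds if $Z(t)=1$, where the $Z(t)$ are i.i.d.\ Bernoulli variables with mean $q$. Its outcome is fed back at the end of the slot. Let $\mathcal S=\{t:a_s(t)=1\}$. The age of the latest sample is
\begin{align}
\sigma(t)=t-\max\{u\in\mathcal S\cup\{0\}:u\le t\},
\end{align}
which we also use for real $t\ge0$. The age of the monitor satisfies $v_1(1)=1$ and
\begin{align}
v_1(t+1)=\begin{cases}\sigma(t)+1,&a_r(t)Z(t)=1,\\ v_1(t)+1,&a_r(t)Z(t)=0.\end{cases}
\end{align}
We allow an already delivered sample to be sent again. This changes no optimal value, since such a transmission does not affect the age and can be replaced by a private coin toss.

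For a policy $\varpi$, let $\Delta(\varpi)$, $\nu_s(\varpi)$ and $\nu_r(\varpi)$ be the upper limits of the expected time averages of $v_1$, $a_s$ and $a_r$. A policy may use a random seed that is known to both devices and is independent of the channel. Fixing the seed gives a \emph{deterministic} policy. We consider three classes. In $\Pi$, both actions depend on the seed and the past feedback. In $\Pi_{\ol}\subset\Pi$, the set $\mathcal S$ depends only on the seed. In $\Pi_{\eqd}\subset\Pi_{\ol}$, every realization of $\mathcal S$ consists of the positive integers in one residue class. The problem is
\begin{align}\label{eq:prob}
\inf_{\varpi}\ \Delta(\varpi)\quad\text{s.t.}\quad \nu_s(\varpi)\le f_s,\quad \nu_r(\varpi)\le f_r,
\end{align}
and its values over the three classes are $\Delta^*\le\Delta_{\ol}\le\Delta_{\eqd}$.

Let $G$ be geometric on $\{1,2,\ldots\}$ with mean $1/q$, and define
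\begin{align}
s^2=\frac{1-q}{q^2},\qquad \ell=\frac1{qf_r},\qquad K=f_s\ell,\qquad m=\frac{f_r}{f_s}=\frac1{qK},\qquad \Delta_0=\frac12+\frac{\ell^2+s^2}{2\ell}.
\end{align}
Here $s^2$ is the variance of $G$. When both budgets are fully used, $\ell$ is the mean time between deliveries, $K$ is the number of samples per delivery, and $m$ is the number of transmissions per sample. The quantity $\Delta_0$ is the transmission-constrained lower bound of \cite{BU}. We call $\Delta(\varpi)-\Delta_0$ the \emph{excess age}. All limits are taken along sequences of parameters $(q,f_s,f_r)$, and $x\sim y$ means $x/y\to1$.

\section{Policy Design}
We begin by splitting the excess age into a steering cost and a staleness cost. Fix a horizon $T$, and modify the policy so that after slot $T$ it always transmits and never samples. Let $D_0=0$, let $D_1<D_2<\cdots$ be the slots with successful transmissions, and let $N=\min\{i:D_i\ge T\}$. Frame $i$ has length $X_i=D_i-D_{i-1}$ and consists of $G_i$ attempts and $H_i$ idle slots. We write
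\begin{align}
X_i=\ell+b_i+\xi_i,\qquad b_i=H_i-\Big(\ell-\frac1q\Big),\qquad \xi_i=G_i-\frac1q.
\end{align}
Thus, $\xi_i$ is channel noise and $b_i$ is the correction applied by the transmitter. For frame variables $Y_i$, let $\av{Y_i}=\frac{\ell}{T}\E\sum_{i=1}^NY_i$. Define
\begin{align}
J_T=\frac{\av{b_i^2}}{2\ell}+\frac{\av{\sigma(D_{i-1})X_i}}{\ell},\qquad \nu_T=\frac{\E|\mathcal S\cap[1,T]|}{T}.
\end{align}
In asymptotic statements about these quantities, $T$ exceeds a threshold that depends on the parameters but not on the policy.

\begin{lemma}\label{lem:frame}
(i) If $\varpi\in\Pi$ has finite average age and $\nu_r(\varpi)\le f_r$, then $\Delta(\varpi)-\Delta_0\ge\limsup_{T}J_T$.

(ii) If $\av{b_i^2}=o(\ell^2)$, then $\av1=1+o(1)$ and, uniformly in $M>0$,
\begin{align}\label{eq:trunc}
J_T\ge\frac{\av{b_i^2}}{2\ell}+\av{\min\{\sigma(D_i),M\}}-o(M).
\end{align}
\end{lemma}

The lemma gives the benchmark against which we compare open-loop samplers.

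\begin{theorem}\label{th:joint}
If $K\to\infty$ and $m\to\infty$, then $\Delta^*-\Delta_0\sim m/2$.
\end{theorem}

Lemma~\ref{lem:frame} and Theorem~\ref{th:joint} are proved in Appendix~\ref{app:A}.

Next, we consider a slow open-loop sampler. Suppose that the transmitter wakes up periodically, and that samples are taken at the attempts whose indices lie in a fixed set $\mathcal A$. With $k$ samples, the least mean staleness of the delivered packet is
\begin{align}
Q(k)=\inf_{1\in\mathcal A\subset\mathbb N,\ |\mathcal A|\le k}\E\big[G-\max\{a\in\mathcal A:a\le G\}\big].
\end{align}
Let $\bar Q$ be the lower convex envelope of $Q$ on $[1,\infty)$. It is nonincreasing, and linear between consecutive integers.

\begin{lemma}\label{lem:Q}
For $x\ge1$, we have $(1-q)^x\le\bar Q(x)\le 2/(qx)+1$. If $K\to\infty$ and $m\to\infty$, then $\bar Q(K)\sim2m$.
\end{lemma}

\begin{theorem}\label{th:slow}
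Let $qf_r\le f_s\le f_r$. Then
\begin{align}\label{eq:slowub}
\Delta_{\ol}-\Delta_0\le\bar Q(K)+\frac{3f_r}{q}.
\end{align}
If, in addition, $f_s/q\to0$, then $\Delta_{\ol}-\Delta_0=\bar Q(K)+o(m)$.
\end{theorem}

Lemma~\ref{lem:Q} and Theorem~\ref{th:slow} are proved in Appendix~\ref{app:B}.

\begin{remark}
In \cite{BU}, the sampling constraint is redundant once $f_s\ge f_r$. This fails for an open-loop sampler. Fix $q$ and let $f_s=f_r\to0$. The mixture of two $(W,1)$ policies in \cite{BU} has excess age at most $1/(8\ell)\to0$, by (\ref{eq:mix}) below. In contrast, $\Delta_{\ol}-\Delta_0\to\bar Q(1/q)>0$.
\end{remark}

A periodic wake-up cancels the channel noise of each frame at once. Its cost is of order $f_r/q$, which is too large when $f_s\gg q$. The following informal calculation, which is not used in the proofs, suggests what to do instead. Let the delivery times modulo $\ell$ have a slowly varying density $\psi^2$. Holding this density requires a mean squared correction of about $s^4\int\psi'^2$. Samples placed with density $n$, where $\int n=K$, give a mean staleness of about $\int\psi^2/(2n)$, which is least when $n$ is proportional to $\psi$. The excess age is then about
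\begin{align}
\frac{s^4}{2\ell}\int\psi'^2+\frac1{2K}\Big(\int\psi\Big)^2,\qquad\text{where }\int\psi^2=1.
\end{align}
This is the functional of Nash's inequality on a circle of length $\ell$. It is minimized by a raised cosine of width $w=(4\pi^2s^4f_s)^{1/3}$ if $w\le\ell$, and by a constant otherwise.

We are thus led to the \emph{burst policy}. Once per period, the sampler emits a burst of samples with density
\begin{align}\label{eq:cos}
n(\theta)=\frac Kw\Big(1+\cos\frac{2\pi\theta}{w}\Big),\qquad|\theta|<\frac w2,
\end{align}
where $\theta$ is the offset from the center of the burst. After a delivery at offset $\theta$, the transmitter idles for
\begin{align}\label{eq:tan}
H(\theta)=\ell-\frac1q-\frac{2\pi s^2}{w}\tan\frac{\pi\theta}{w}
\end{align}
slots and then transmits until it succeeds. Appendix~\ref{app:C} gives the precise policy, which rounds these quantities and regularizes them near the edges of the burst.

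To state the main result, let $g$ be the lower convex envelope of $g_0(z)=\min\{z^{-2/3},z^{-1}\}$. Computing the common tangent of the two branches gives
\begin{align}
g(z)=\begin{cases}z^{-2/3},&z\le z_1,\\ 2/z_2-z/z_2^2,&z_1\le z\le z_2,\\ z^{-1},&z\ge z_2,\end{cases}\qquad z_1=\Big(\frac{24}{25}\Big)^3,\quad z_2=\frac{3456}{3125}.
\end{align}
The function $g$ is continuously differentiable, and $0<-zg'(z)\le g(z)$. Define
\begin{align}
f_c=\frac{q}{4\pi^2f_r^3},\qquad z=\frac{f_s}{f_c},\qquad\Ex=\frac{g(z)}{2f_c}.
\end{align}

\begin{theorem}\label{th:main}
If $f_r\to0$, $f_s/q\to\infty$ and $\Ex\to\infty$, then
\begin{align}
\Delta_{\ol}-\Delta_0\sim\Ex.
\end{align}
This value is approached by regularized burst policies for $z\le z_1$, and by equidistant sampling with a constant idle time for $z\ge z_2$. For $z_1<z<z_2$, it is approached by choosing at random, at time $t=1$, between these policies at sampling rates $z_1f_c$ and $z_2f_c$.
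\end{theorem}

Achievability is proved in Appendix~\ref{app:C} and the converse in Appendix~\ref{app:D}. The hypotheses force $q\to0$, and the condition $\Ex\to\infty$ makes rounding to whole slots negligible. The next theorem shows that, below $z_2$, no transmitter can make up for an equidistant sampler.

\begin{theorem}\label{th:eq}
Under the hypotheses of Theorem~\ref{th:main}, let $z\to z_0\in[0,\infty]$. Then
\begin{align}
\frac{\Delta_{\eqd}-\Delta_0}{\Delta_{\ol}-\Delta_0}\to\frac1{z_0g(z_0)},
\end{align}
where the limit is $\infty$ for $z_0=0$ and $1$ for $z_0=\infty$. In particular, the limit is $1$ if and only if $z_0\ge z_2$.
\end{theorem}

The proof is in Appendix~\ref{app:E}. We can now quantify the value of feedback to the sampler.

\begin{corollary}\label{cor}
Let $f_r\to0$, $K\to\infty$ and $m\to\infty$, and let $\Gamma=(\Delta_{\ol}-\Delta_0)/(\Delta^*-\Delta_0)$. Then
\begin{align}
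\Gamma\sim\begin{cases}4,&f_s/q\to0,\\ (4\pi^2f_s/q)^{1/3},&f_s/q\to\infty,\ z\le z_1,\\ zg(z)/f_r,&z_1\le z\le z_2,\\ 1/f_r,&z\ge z_2.\end{cases}
\end{align}
In all cases, including $f_s$ of the order of $q$, we have $1\le\Gamma\le(1+o(1))(4+6f_s/q)$.
\end{corollary}

The corollary follows from Lemma~\ref{lem:Q} and Theorems~\ref{th:joint}--\ref{th:main}, because $\Ex=(m/2)\,zg(z)/f_r$, and $zg(z)/f_r\to\infty$ when $f_s/q\to\infty$.

\section{Numerical Results}
Table~\ref{tab} evaluates the limits in Theorems~\ref{th:main} and~\ref{th:eq}. The entries come from the formulas and are not simulations. In the burst phase, the gain over equidistant sampling is the reciprocal of the fraction of the period that a burst occupies. The transition occurs at a high sampling rate: for $f_r=0.05$, the formula gives $f_c\approx203q$, or about $4000$ samples per delivery.

\begin{table}[h]
\centering
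\caption{Limiting burst width and loss of equidistant sampling.}\label{tab}
\begin{tabular}{l|ccccccc}
$z$&$0.001$&$0.01$&$0.1$&$0.5$&$z_1\approx0.885$&$1$&$\ge z_2\approx1.106$\\\hline
$w/\ell$&$0.100$&$0.215$&$0.464$&$0.794$&$0.960$&mixture&no bursts\\
$(\Delta_{\eqd}-\Delta_0)/(\Delta_{\ol}-\Delta_0)$&$10.0$&$4.64$&$2.15$&$1.26$&$1.042$&$1.009$&$1$
\end{tabular}
\end{table}

\section{Conclusion}
We considered separate sampling and transmission budgets when only the transmitter receives feedback. At low transmission rates, we found the asymptotically optimal excess age for a slow sampler with $qf_r\le f_s\le f_r$, and for a fast sampler with $\Ex\to\infty$. The first case reduces to quantizing the number of attempts. The second is governed by the sharp Nash inequality and has a transition from raised-cosine bursts to equidistant sampling. The sharp constant for $f_s$ of the order of $q$, and the exact optimum at fixed parameters, are left open.

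\appendices

\section{Proofs of Lemma~\ref{lem:frame} and Theorem~\ref{th:joint}}\label{app:A}
Let $\mathcal F_i$ contain the seed and the history through slot $D_i$. Then $\{i\le N\}\in\mathcal F_{i-1}$, and $N\le T$. Given $\mathcal F_{i-1}$, the slots $t_1<t_2<\cdots$ in which frame $i$ makes its attempts, as long as they fail, are determined. Hence $G_i$ is distributed as $G$ and is independent of $\mathcal F_{i-1}$. Moreover, $H_i=t_{G_i}-D_{i-1}-G_i$ is a nondecreasing function of $G_i$. These facts are used throughout.

\subsection{Proof of Lemma~\ref{lem:frame}}
Summing the age over frames gives
\begin{align}\label{eq:area}
\sum_{t=1}^{D_N}v_1(t)=\sum_{i=1}^N\Big(\frac{X_i(X_i+1)}2+\sigma(D_{i-1})X_i\Big).
\end{align}
Nondecreasing functions of $G_i$ are nonnegatively correlated, so $\av{b_i\xi_i}\ge0$ and $\av{(X_i-\ell)^2}\ge\av{b_i^2}+s^2\av1$. Using $X_i^2=(X_i-\ell)^2+2\ell X_i-\ell^2$ and $D_N\ge T$, we obtain
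\begin{align}
\frac1T\E\sum_{t=1}^{D_N}v_1(t)\ge\Delta_0+\frac{\ell^2-s^2}{2\ell}\big(1-\av1\big)+J_T.
\end{align}
Here $\ell\ge s$, and $\limsup_T\av1\le1$ because $\E N\le1+q\sum_{t\le T}\E a_r(t)$. The age grows by at most one per slot, so $v_1(T)^2\le2\sum_{t\le T}v_1(t)$ and $\E v_1(T)=O(\sqrt T)$. The slots after $T$ therefore contribute at most $\E v_1(T)/q+\E G^2=o(T)$ in expectation. This proves (i).

For (ii), $T\le\E D_N\le T+1/q$ and $\av{\xi_i}=0$ give $\av1+\av{b_i}/\ell=1+o(1)$. Since $\av{|b_i|}^2\le\av1\av{b_i^2}$, it follows that $\av1=1+o(1)$ and $\av{|b_i|}=o(\ell)$. With $\bar\sigma=\min\{\sigma,M\}$,
\begin{align}
\av{\sigma(D_{i-1})X_i}\ge\av{\bar\sigma(D_{i-1})(\ell+b_i)}\ge\ell\av{\bar\sigma(D_i)}-\frac{M\ell^2}T-M\av{|b_i|},
\end{align}
which gives (\ref{eq:trunc}).\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:joint}}
Let $R=\lceil1/(q(K-1))\rceil\sim m$. After each delivery, idle for $\lceil\ell-1/q\rceil$ slots and then transmit until success, sampling at attempts $1,R+1,2R+1,\ldots$. The mean frame length lies in $[\ell,\ell+1)$. The mean number of samples per frame is $1/(1-(1-q)^R)\le1+1/(qR)\le K$, so the policy is feasible. The staleness $(G-1)\bmod R$ has a decreasing mass function, and hence mean at most $(R-1)/2$. By (\ref{eq:area}), the excess age is at most $R/2$.

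Conversely, consider a feasible policy with excess age at most $m$. For large $T$, Lemma~\ref{lem:frame} gives $\av{b_i^2}\le4\ell m=o(\ell^2)$. Let $M=\lceil m\rceil$. Given the past and the current actions, a slot is a delivery slot with probability at most $q$. Thus,
\begin{align}
\av{(M-\sigma(D_i))^+}\le\frac{q\ell}T\E\sum_{t\ge1}(M-\sigma(t))^+\le q\ell\Big(\nu_T+\frac1T\Big)\frac{M(M+1)}2.
\end{align}
Since $q\ell f_s=1/m$, the right side is at most $(1+o(1))m/2$ for large $T$. Then (\ref{eq:trunc}) gives $J_T\ge(1-o(1))m/2$.\hfill$\blacksquare$

\section{Proofs of Lemma~\ref{lem:Q} and Theorem~\ref{th:slow}}\label{app:B}
\subsection{Proof of Lemma~\ref{lem:Q}}
If $|\mathcal A|\le k$, then $\mathbb P(G\notin\mathcal A)\ge(1-q)^k$. This bound is convex in $k$, which gives the first inequality.

Let $c_k$ be the least mean error in rounding a unit exponential variable $Y$ down to one of $k$ points, one of which is $0$. As in \cite{sullivan}, memorylessness gives a recursion. Here $c_1=1$ and
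\begin{align}
c_{k+1}=\min_{x\ge0}\big\{1-(1+x)e^{-x}+c_ke^{-x}\big\}=1-e^{-c_k}.
\end{align}
The function $1/(1-e^{-x})-1/x$ is at least $1/2$ and tends to $1/2$ as $x\to0$. Hence $c_k\le2/(k+1)$ and $kc_k\to2$.

Let $q'=-\ln(1-q)\ge q$. Since $G-1$ is distributed as $\lfloor Y/q'\rfloor$, scaling and rounding the points gives $|Q(k)-c_k/q'|\le1$. Thus, $\bar Q(x)\le Q(\lfloor x\rfloor)\le2/(qx)+1$. For each $\delta\in(0,1)$, there is $k_0\ge0$ such that $c_k\ge(2-\delta)/(k+k_0)$ for all $k$. By convexity, $\bar Q(K)\ge(2-\delta)/(q'(K+k_0))-1$. If $K,m\to\infty$, then $q\to0$ and $q'\sim q$, and the last claim follows.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:slow}}
\emph{Achievability.} Fix an integer period $P$ and a set $\mathcal A\ni1$. In each period, sample at the offsets in $\mathcal A\cap[1,P]$, and transmit from offset $1$ until a success or the end of the period. Let $Y=\max\{a\in\mathcal A:a\le G\}$. The age at offset $t$ is $t-Y$ if $G<t$. Otherwise, it is $t+U$, where $U$ is determined by the earlier periods and $\E U\le P/(1-(1-q)^P)$. The expected sum of the ages over the period is therefore
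\begin{align}
\frac{P(P+1)}2+\E U\,\E\min\{G,P\}-\E\big[Y(P-G)^+\big]\le\frac{P(P+1)}2+P\,\E[G-Y]+\frac2{q^2}.
\end{align}
At time $1$, choose $P\in\{P_0,P_0+1\}$, where $P_0=\lfloor\ell\rfloor$, so that $\E[1/P]=1/\ell$. Since $P=2P_0+1-P_0(P_0+1)/P$,
\begin{align}\label{eq:mix}
\E P-\ell=\frac{(\ell-P_0)(P_0+1-\ell)}\ell\le\frac1{4\ell}.
\end{align}
Independently, choose $\mathcal A$ with $\E|\mathcal A|\le K$ and $\E[G-Y]$ arbitrarily close to $\bar Q(K)$. Both constraints hold, and (\ref{eq:slowub}) follows. If $f_s/q\to0$, then $f_r/q=mf_s/q=o(m)$.

\emph{Converse.} Let $-\mu$ be the right derivative of $\bar Q$ at $K$, and let $c=\bar Q(K)+\mu K$. Then
\begin{align}\label{eq:support}
Q(k)+\mu k\ge c,\qquad k\ge1.
\end{align}
If $K\ge2$, convexity gives $\mu K/2\le\bar Q(K/2)\le4m+1$. If $K<2$, then $\mu\le Q(1)\le2m$. As $m\ge1$, we have $c=O(m)$.

It suffices to prove $J_T+\mu\ell\nu_T\ge c-o(m)$ uniformly over deterministic policies in $\Pi_{\ol}$. Averaging over the seed and applying Lemma~\ref{lem:frame}(i) then finishes the proof. We may assume $J_T\le c$.

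Let $\epsilon=f_s/q$ and $\delta=\epsilon^{1/4}$. We have $m/\ell=\epsilon/K^2$ and $s^2\le\epsilon\ell m$. Hence $\av1=1+o(1)$ and $\av{(X_i-\ell)^2}=O(\epsilon\ell^2/K^2)$. Let $R_i$ indicate $|X_i-\ell|\le\delta\ell$, with $R_0=1$ and $R_{N+1}=0$. Chebyshev's inequality gives
\begin{align}\label{eq:reg}
\av{1-R_{i-1}R_iR_{i+1}}=o(K^{-2}).
\end{align}
Also, $\av{\sigma(D_i)R_{i+1}}\le J_T/(1-\delta)$.

Let $k_i$ be the number of samples in $I_i=(D_{i-1}+\ell/2,\,D_{i-1}+5\ell/4]$. Because the sampler is open-loop, $k_i$ is $\mathcal F_{i-1}$-measurable. For $\delta\le1/4$, the intervals $I_i$ with $R_{i-1}=1$ are disjoint, so $\av{k_iR_{i-1}}\le\ell\nu_T$.

For each sample $u\in I_i$, take the least $j$ with $t_j\ge u$, and let $\mathcal A_i$ be the set of these indices. Let $B_i$ indicate that $\mathcal A_i$ has an element at most $G_i$. Put $U_i=G_i-\max\{a\in\mathcal A_i:a\le G_i\}$ if $B_i=1$, and $U_i=0$ otherwise. By memorylessness and (\ref{eq:support}), $\E[(U_i+\mu k_i-c)B_i\mid\mathcal F_{i-1}]\ge0$. Therefore,
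\begin{align}\label{eq:slowkey}
\av{U_i}+\mu\ell\nu_T\ge c\av{B_iR_{i-1}}.
\end{align}

Suppose that $R_i=1$, so that $D_i\in I_i$. If $B_i=0$, then $I_i$ has no sample up to slot $D_i$, and $\sigma(D_i)\ge\ell/4$. Thus, $\av{(1-B_i)R_iR_{i+1}}=O(m/\ell)=o(1)$, and (\ref{eq:reg}) gives $\av{B_iR_{i-1}}\ge1-o(1)$. If $B_i=1$, then the delivered sample lies in $I_i$, and $U_i\le\sigma(D_i)$ since attempts occupy distinct slots. In all cases $U_i\le G_i$. By (\ref{eq:reg}) and the Cauchy--Schwarz inequality,
\begin{align}
\av{U_i}\le\av{\sigma(D_i)R_{i+1}}+\av{G_i(1-R_iR_{i+1})}\le\frac{J_T}{1-\delta}+o\Big(\frac1{qK}\Big)\le J_T+o(m).
\end{align}
Substituting into (\ref{eq:slowkey}) completes the proof.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:main}: Achievability}\label{app:C}
The hypotheses give $q\to0$ and $qs\to1$. In Appendices~\ref{app:C}--\ref{app:E}, we may therefore take $f_c=\ell^3/(4\pi^2s^4)$, which changes $z$ and $\Ex$ by factors $1+o(1)$. Then $w=\ell z^{1/3}$.

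First, let $z\le1$. Put
\begin{align}
\alpha=\frac w{2\pi},\qquad\epsilon=\frac s\alpha\to0,\qquad\gamma=\frac{s^4}{\alpha^2\ell}=\frac wK=\frac{z^{-2/3}}{f_c}\to\infty,\qquad P=\lceil\ell\rceil.
\end{align}
Fix $\delta\in(0,1)$. Implied constants in this appendix may depend on $\delta$.

\emph{The regularized tangent.} Let $d_0=1/(\delta f_s)$, so that $\gamma\le d_0=o(s)$. Let $C_\delta=(1+\delta^{-2})/2$ and $y_\infty=C_\delta+\sqrt{2d_0/\gamma}=O(\sqrt{\ell/\alpha})$. Define $y:\mathbb R\to\mathbb R$ by
\begin{align}\label{eq:ode}
y'=\min\Big\{\frac{1+y^2}2,\ C_\delta,\ y_\infty-|y|\Big\},\qquad y(0)=0.
\end{align}
The function $y$ is odd and increasing, tends to $\pm y_\infty$, and equals $\tan(x/2)$ near $0$. Its derivative is bounded and Lipschitz, with constants depending only on $\delta$. Let $u(x)=\int_0^xy\ge0$ and $V=1+y^2-y'$. Then $V\ge(1+y^2)/2$, $V$ is even and nondecreasing in $|x|$, and $\ln V$ is $O(1)$-Lipschitz.

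\emph{The sampler.} Let $d(\theta)=\min\{\gamma V(\theta/\alpha),d_0\}$ for $|\theta|\le P/2$, extended with period $P$. Then $d(\theta)\le\gamma V(\theta/\alpha)$ for all $\theta$, and $\ln d$ is $O(1/\alpha)$-Lipschitz. Near $0$, the density $1/d$ is (\ref{eq:cos}). Sample at every multiple of $P$. After a sample at $t$, sample again at $t+\lceil d(t)\rceil$, unless a multiple of $P$ comes first.

Between consecutive samples, $d$ changes by a factor $1+o(1)$. A period therefore has at most $1+(1+o(1))\int_{-P/2}^{P/2}d\theta/d(\theta)$ samples. Where $\gamma V<d_0$, the third term in (\ref{eq:ode}) is inactive. Changing variables from $x$ to $y$ gives
\begin{align}
\int_{\gamma V<d_0}\frac{dx}V\le\int_{\mathbb R}\frac{4\,dy}{(1+y^2)^2}+\frac1{C_\delta}\int_{\mathbb R}\frac{2\,dy}{1+y^2}\le2\pi(1+\delta).
\end{align}
Since $2\pi\alpha/\gamma=K\to\infty$ and $P/d_0\sim\delta K$, the sampling rate is at most $(1+2\delta+o(1))f_s$.

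We also have, uniformly over integers $t\ge0$,
\begin{align}\label{eq:saw}
\E\sigma(t+G)\le\Big(\frac12+o(1)\Big)\E d(t+G).
\end{align}
Indeed, $\E d(t+G)\sim d(t)$ because $s=o(\alpha)$. The inter-sample gap containing $t+1$ has probability at most $q(d_0+1)=o(1)$ and contributes $o(d(t))$. On each later gap, the mass function of $t+G$ decreases. The conditional mean of $\sigma$ on such a gap is thus at most half the value of $d$ at its start.

\emph{The transmitter.} Let $\theta_i=D_i-iP$. After delivery $i$, idle for $\lceil P-1/q-(s^2/\alpha)y(\theta_i/\alpha)\rceil$ slots and then transmit until success. Thus,
\begin{align}
\theta_{i+1}=\theta_i+\beta(\theta_i)+\xi_{i+1},\qquad\beta(\theta)=-\frac{s^2}\alpha y(\theta/\alpha)+O(1).
\end{align}
The bound on $y_\infty$ gives $\sup|\beta|=o(\ell)$, so the idle time is nonnegative. Also, $(s^2/\alpha)^2=\gamma\ell\to\infty$, so $1/\alpha=o(\epsilon^2)$.

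Let $x=\theta_i/\alpha$, and evaluate $y$ and $y'$ at $x$. Taylor's formula gives
\begin{align}
\E u(x+\xi/\alpha)-u(x)&=\tfrac12\epsilon^2y'+O(\epsilon^3),\\
\E\big[u(x+(\xi+\beta)/\alpha)-u(x+\xi/\alpha)\big]&=(y+O(\epsilon))\beta/\alpha+O(\beta^2/\alpha^2).
\end{align}
Adding these, we obtain, uniformly in the state,
\begin{align}\label{eq:drift}
\E[u(\theta_{i+1}/\alpha)\mid\theta_i]-u(x)\le\epsilon^2\Big(-y^2+\frac{y'}2+o(1)(1+y^2)\Big).
\end{align}
As $|x|\to\infty$, we have $y^2\to y_\infty^2\ge1$ and $y'\to0$. Hence the drift is below a negative constant outside a finite set. From each state, all sufficiently large states are reachable in one step. By Foster's criterion \cite{MT}, the chain $(\theta_i)$ enters a unique positive recurrent class in finite mean time.

The remaining expectations are stationary. The right side of (\ref{eq:drift}) is bounded and $u\ge0$, so telescoping shows that its mean is nonnegative. Since $y'\le C_\delta$, this gives $\E y^2=O(1)$ and then
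\begin{align}
\E[y^2+V]=1+\E[2y^2-y']\le1+o(1).
\end{align}
Recurrence implies $\E\beta=0$. The mean frame length is thus $P$, and the transmission rate is $1/(qP)\le f_r$. By the renewal-reward theorem, (\ref{eq:area}) and (\ref{eq:saw}), the average age is
\begin{align}
\frac12+\frac{P^2+s^2+\E\beta^2}{2P}+\E\Big[\sigma(D_i)\Big(1+\frac{\beta(\theta_i)}P\Big)\Big]\le\Delta_0+\frac12+\frac\gamma2\big(\E[y^2+V]+o(1)\big).
\end{align}
The excess age is therefore at most $(1+o(1))z^{-2/3}/(2f_c)$. To meet the sampling constraint, apply the construction with $f_s/(1+3\delta)$ in place of $f_s$. This costs a factor $(1+3\delta)^{2/3}$, and $\delta$ is arbitrary.

\emph{Equidistant sampling and mixtures.} For any $z$, sample with period $\lceil1/f_s\rceil$, and idle for $\lceil\ell-1/q\rceil$ slots after each delivery. The bound (\ref{eq:saw}) holds with $d\equiv1/f_s$, and $1/f_s\ge2\Ex\to\infty$. Hence
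\begin{align}\label{eq:equb}
\Delta_{\eqd}-\Delta_0\le\frac{1+o(1)}{2f_s}=(1+o(1))\frac{z^{-1}}{2f_c}.
\end{align}
Randomizing between the burst policy at $z_1$ and this policy at $z_2$ gives the linear part of $g$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:main}: Converse}\label{app:D}
In this appendix, let
\begin{align}
A=\min\{w,\ell\},\qquad\epsilon=\frac sA\to0,\qquad\tau=s\epsilon^{-3/4}.
\end{align}
Since $g(z)\le\min\{1,z\}^{-2/3}$, we have $\ell\Ex\le2\pi^2\epsilon^2s^2$. In particular, $\epsilon s\to\infty$ and $\Ex=o(\tau)$. Fix a constant $B$, and consider a deterministic policy in $\Pi_{\ol}$ with $J_T\le B\Ex$. Then
\begin{align}\label{eq:small}
\av{b_i^2}=O(\epsilon^2s^2),\qquad\av1=1+o(1).
\end{align}
All estimates below are uniform over such policies.

Let $\rho(t)=\mathbb P(t\in\{D_1,\ldots,D_N\})$ for integer $t$, and let $\rho(x)=\rho(\lfloor x\rfloor)$ for real $x$. We smooth this delivery profile by setting
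\begin{align}
\varphi(x)=\frac1{\pi\tau\cosh(x/\tau)},\qquad r(x)=\sum_t\rho(t)\varphi(x-t),\qquad\psi=\sqrt r.
\end{align}
For $k=1,2,3$, we have $|\varphi^{(k)}|=O(\tau^{-k})\varphi$, and hence $(\ln r)^{(k)}=O(\tau^{-k})$. Write $\|h\|=\frac\ell T\int_{\mathbb R}|h|$.

We need three lemmas. The first shows that the transmitter cannot cheaply aim at individual samples, and that the delivery profile is almost periodic even when the sampler is not.

\begin{lemma}\label{lem:smooth}
Under (\ref{eq:small}), $\|\rho-r\|=o(1)$ and $\|r-r(\cdot+\ell)\|=o(1)$.
\end{lemma}
\begin{IEEEproof}
Let $L=\lceil\ell-1/q\rceil$ and $e_i=H_i-L$. Then $D_i=D_{i-1}+L+G_i+e_i$ and $\av{|e_i|}=O(\epsilon s)$. Define $(\mathcal Th)(x)=\E h(x-L-G)$. Up to two boundary terms of mass one, $\rho-\mathcal T\rho$ is the expected sum over $i\le N$ of a unit mass at $D_i$ minus a unit mass at $D_i-e_i$.

Let $\eta_k$ be the mass function of a sum of $k$ independent copies of $G$. It is log-concave, hence unimodal, and $\max\eta_k=O(1/(s\sqrt k))$. The last bound is immediate for $k=1$. For $k\ge2$, it follows by Fourier inversion from $|\E e^{\mathrm i\omega G}|^2=(1+4s^2\sin^2(\omega/2))^{-1}$. Thus, for integer $h$,
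\begin{align}\label{eq:nb}
\sum_t|\eta_k(t+h)-\eta_k(t)|\le2|h|\max\eta_k=O\Big(\frac{|h|}{s\sqrt k}\Big).
\end{align}
It follows that $\|\mathcal T^k(\rho-\mathcal T\rho)\|\le O(\epsilon/\sqrt k)+2\ell/T$ for $k\ge1$.

For $k=0$, condition on $\mathcal F_{i-1}$. Then $e_i=e(G_i)$, where $j\mapsto j+e(j)$ is strictly increasing. The $L^1$ distance between the laws of $G+e(G)$ and $G$ is
\begin{align}
2\sum_{j\ge1}\big(\eta_1(j)-\eta_1(j+e(j))\big)^+\le2q\E|e(G)|+2\mathbb P(G\le|e(G)|).
\end{align}
The last probability is at most $\sqrt\epsilon+q\E|e(G)|/\sqrt\epsilon$, as is seen by comparing $G$ with $\sqrt\epsilon/q$. Hence $\|\rho-\mathcal T\rho\|=O(\sqrt\epsilon)$.

Take $n=\lceil\epsilon^{-7/4}\rceil$. Summing over $k<n$ gives $\|\rho-\mathcal T^n\rho\|=O(\sqrt\epsilon+\epsilon\sqrt n)=O(\epsilon^{1/8})$. Applying (\ref{eq:nb}) to $\mathcal T^n\rho$, we obtain
\begin{align}\label{eq:shift}
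\|\rho-\rho(\cdot+h)\|=O\big(\epsilon^{1/8}(1+|h|/\tau)\big).
\end{align}
This extends to real $h$, since the left side is linear between integers. Averaging (\ref{eq:shift}) against $\varphi$, and using $\|\rho*\varphi-r\|=O(1/\tau)$, proves the first claim. Since $\E|L+G-\ell|=O(s)$, (\ref{eq:shift}) also gives $\|\mathcal T\rho-\rho(\cdot-\ell)\|=o(1)$. The second claim follows by the triangle inequality.
\end{IEEEproof}

The second lemma bounds the steering cost by the Fisher information of $r$.

\begin{lemma}\label{lem:fisher}
Under (\ref{eq:small}), $\ s^4\frac\ell T\int_{\mathbb R}\psi'^2\le\av{b_i^2}+o(s^4/A^2)$.
\end{lemma}
\begin{IEEEproof}
Let $F=\varphi*\ln r$, so that $F^{(k)}=O(\tau^{-k})$ for $k=1,2,3$. The integrals below converge, because $r$ has exponential tails and $\ln r$ is Lipschitz. Nonnegativity of relative entropy gives
\begin{align}
\av{F(D_i)-F(D_i+\ell)}=\frac\ell T\int r\ln\frac r{r(\cdot+\ell)}\ge0.
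\end{align}
Let $Y_i=D_{i-1}+\ell$. Replacing $F(D_i+\ell)$ by $F(Y_i)$ adds $\frac\ell T\E[F(D_N+\ell)-F(\ell)]$ to the left side. This expectation has a lower bound that is independent of $T$ and of the policy. Indeed, $r\le2$, $r(T)\ge q\varphi(1)$, $\ln r$ is Lipschitz, and $\E[D_N-T]\le1/q$. Therefore,
\begin{align}\label{eq:entropy}
\av{F(D_i)-F(Y_i)}\ge-o(\epsilon^2).
\end{align}

Now $D_i=Y_i+\xi_i+b_i$, where $\xi_i$ is centered, independent of $\mathcal F_{i-1}$, and satisfies $\E|\xi_i|^3=O(s^3)$. Taylor's formula gives
\begin{align}
\av{F(D_i)-F(Y_i+\xi_i)}&=\av{b_iF'(D_i)}+O(\epsilon^2s^2/\tau^2),\\
\av{F(Y_i+\xi_i)-F(Y_i)}&=\frac{s^2}2\av{F''(D_i)}+O(s^3/\tau^3).
\end{align}
In the second line, we replaced $F''(Y_i)$ by $F''(D_i)$ using $\av{|\xi_i+b_i|}=O(s)$. Both errors are $o(\epsilon^2)$.

Let $I=\frac\ell T\int r'^2/r=\frac{4\ell}T\int\psi'^2$. Integration by parts gives $\av{F''(D_i)}=\frac\ell T\int r(\ln r)''=-I$, and Jensen's inequality gives $\av{F'(D_i)^2}\le I$. Since $bF'\le b^2/s^2+s^2F'^2/4$, (\ref{eq:entropy}) yields $s^2I/4\le\av{b_i^2}/s^2+o(\epsilon^2)$, as claimed.
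\end{IEEEproof}

The third lemma is the inequality of Carlen and Loss \cite{CL}, written on a circle. We include their short argument.

\begin{lemma}\label{lem:nash}
Let $\chi\ge0$ be a Lipschitz function on a circle of length $\ell$. For $0<v\le\ell$,
\begin{align}
\int\chi^2\le\Big(\frac v{2\pi}\Big)^2\int\chi'^2+\frac1v\Big(\int\chi\Big)^2.
\end{align}
\end{lemma}
\begin{IEEEproof}
Symmetric decreasing rearrangement on the circle preserves $\int\chi$ and $\int\chi^2$, and does not increase $\int\chi'^2$ \cite{baern}. We may thus take $\chi$ even and nonincreasing on $[0,\ell/2]$. Let $\bar\chi\le\frac1v\int\chi$ be its mean on $[0,v/2]$. The Poincar\'e inequality on that interval gives $\int_{|x|\le v/2}\chi^2\le(v/2\pi)^2\int\chi'^2+\bar\chi\int_{|x|\le v/2}\chi$. Elsewhere, $\chi^2\le\bar\chi\chi$. Adding the two bounds proves the lemma.
\end{IEEEproof}

\subsection{Completion of the Proof}
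\emph{Step 1: The multiplier.} Let $\hat f=\max\{f_c,f_s/2\}$ and $\hat z=f_s/\hat f=\min\{z,2\}$. Since $z_2<2$, we have $\Ex=g(\hat z)/(2\hat f)$. Define
\begin{align}
\mu=-\frac{g'(\hat z)}{2\hat f^2},\qquad c=\Ex+\mu f_s,\qquad\kappa=\frac{\ell^2}{8\pi^2\hat f},\qquad a=\sqrt{\frac{2\mu}\ell}.
\end{align}
Then $\Ex\le c\le2\Ex$, $\kappa\le s^4/(2\ell)$ and $\kappa=O(A^2\Ex)$. Since $g_0\ge g$ and $g$ is convex,
\begin{align}\label{eq:tangent}
\frac{g_0(f/\hat f)}{2\hat f}+\mu f\ge c,\qquad f>0.
\end{align}
It suffices to show $J_T+\mu\nu_T\ge(1-o(1))c$ uniformly over deterministic policies in $\Pi_{\ol}$. Averaging over the seed and applying Lemma~\ref{lem:frame}(i) then gives $\Delta_{\ol}-\Delta_0\ge c-\mu f_s-o(\Ex)=(1-o(1))\Ex$. We may assume $J_T+\mu\nu_T\le c$, so that (\ref{eq:small}) holds.

\emph{Step 2: An inequality on the circle.} Every $\chi$ as in Lemma~\ref{lem:nash} satisfies
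\begin{align}\label{eq:circle}
\kappa\int\chi'^2+a\int\chi\ge c\min\Big\{1,\int\chi^2\Big\}.
\end{align}
By scaling $\chi$, it is enough to consider $\int\chi^2=1$. Choose $f>0$ so that $a\int\chi=(\int\chi)^2/(2\ell f)+\mu f$, which is the equality case of the arithmetic--geometric mean inequality. Let $v=\ell\min\{1,f/\hat f\}^{1/3}$. Then $\kappa\ge v^3/(8\pi^2\ell f)$, and Lemma~\ref{lem:nash} gives
\begin{align}
\kappa\int\chi'^2+\frac{(\int\chi)^2}{2\ell f}\ge\frac v{2\ell f}=\frac{g_0(f/\hat f)}{2\hat f}.
\end{align}
Now (\ref{eq:circle}) follows from (\ref{eq:tangent}).

\emph{Step 3: Eliminating the sampler.} Fix a large constant $\Lambda$ and let $M=\Lambda\Ex=o(\tau)$. Since the sampler is open-loop and deterministic, $\sigma$ is a deterministic function, and $\sigma(\lfloor x\rfloor)\ge\sigma(x)-1$. Lemma~\ref{lem:smooth} and $\Ex\to\infty$ give
\begin{align}\label{eq:stale}
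\av{\min\{\sigma(D_i),M\}}\ge\frac\ell T\int_0^Tr\min\{\sigma,M\}-o(\Ex).
\end{align}
Consider an inter-sample gap starting at $u$. On $[u,u+M]$, we have $r=(1+o(1))r(u)$. Hence
\begin{align}
\int_{\text{gap}}r\Big(\min\Big\{\frac a\psi,M\Big\}-\min\{\sigma,M\}\Big)\le\int_u^{u+M}r(x)\Big(\frac a{\psi(x)}-(x-u)\Big)^+dx\le(1+o(1))\frac{a^2}2.
\end{align}
There are at most $T\nu_T+1$ gaps, and $a^2/2=\mu/\ell$. Combining this with (\ref{eq:trunc}), (\ref{eq:stale}) and Lemma~\ref{lem:fisher}, we obtain
\begin{align}\label{eq:energy}
J_T+\mu\nu_T\ge\frac\ell T\int_0^T\big(\kappa\psi'^2+\min\{a\psi,M\psi^2\}\big)-o(\Ex)\ge\frac1T\int_0^{T-\ell}E_x\,dx-o(\Ex),
\end{align}
where $E_x$ is the integral of the same integrand over the window $[x,x+\ell]$.

\emph{Step 4: Most windows are almost circles of mass at least one.} Let $h_x=|\psi(x+\ell)-\psi(x)|$. Since $h_x^2\le|r(x+\ell)-r(x)|$, Lemma~\ref{lem:smooth} shows that $\ell h_x^2$ has average $o(1)$ over $x\in[0,T-\ell]$.

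Next, $\int_x^{x+\ell}\rho$ is at least the probability that $[x,x+\ell-1]$ contains a delivery. The set of $x\in[0,T-\ell]$ for which it contains none has measure at most $\sum_{i\le N}(X_i-\ell+1)^+$. The expectation of this sum is $O(Ts/\ell)=o(T)$. By Lemma~\ref{lem:smooth}, $(1-\int_x^{x+\ell}\psi^2)^+$ therefore also has average $o(1)$. Thus, for some $\delta=o(1)$, all but a fraction $o(1)$ of the windows satisfy
\begin{align}\label{eq:good}
\sqrt\ell\,h_x\le\delta,\qquad\int_x^{x+\ell}\psi^2\ge(1-\delta)^2.
\end{align}

\emph{Step 5: The cost of one window.} Take a window that satisfies (\ref{eq:good}) and has $E_x\le c$. Let $\|\cdot\|_2$ be the $L^2$ norm on it. Choose an affine function $\lambda$, with values in $[0,h_x]$, such that $\psi-\lambda$ has equal values at the two ends. Then $\chi=(\psi-\lambda-a/M)^+$ is a function on a circle of length $\ell$.

Where $\chi>0$, we have $\psi>a/M$. Hence $a\chi\le\min\{a\psi,M\psi^2\}$ everywhere. Also, $\|\chi'\|_2\le\|\psi'\|_2+\delta/\ell$ and $\kappa/\ell^2=O(c)$. It follows that
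\begin{align}
\kappa\int\chi'^2+a\int\chi\le E_x+O(\delta c).
\end{align}
Moreover, $0\le\psi-\chi\le\lambda+\min\{\psi,a/M\}$ and $\min\{\psi,a/M\}^2\le\min\{a\psi,M\psi^2\}/M$. Thus,
\begin{align}
\|\chi\|_2\ge1-2\delta-\sqrt{c/M}\ge1-2\delta-\sqrt{2/\Lambda}.
\end{align}
By (\ref{eq:circle}), $E_x\ge c(1-3\Lambda^{-1/2}-o(1))$. This bound is trivial when $E_x>c$, so it holds for all windows satisfying (\ref{eq:good}). Substituting into (\ref{eq:energy}) completes the proof, since $\Lambda$ is arbitrary.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:eq}}\label{app:E}
Fix $B\ge1$ and let $M=2B\Ex$. Consider a deterministic policy whose sampler has period $R$. If $J_T\le B\Ex$, then (\ref{eq:trunc}) and (\ref{eq:stale}) apply. On an interval of length $M$, the function $r$ changes by a factor $1+o(1)$. Hence the $r$-weighted mean of $\min\{\sigma,M\}$ is at least $(1-o(1))\min\{R,M\}/2$ on every gap of length at least $\min\{R,M\}$. Only the first and last gaps can be shorter, and they are then negligible. Since $\frac\ell T\int_0^Tr=1+o(1)$,
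\begin{align}
J_T\ge\min\{R/2,B\Ex\}-o(\Ex).
\end{align}
This also holds if $J_T>B\Ex$.

Let $f=\max\{f_s,1/(B\Ex)\}$. Then $\min\{R/2,B\Ex\}\ge1/f-1/(2f^2R)$ for every $R$. A feasible policy in $\Pi_{\eqd}$ has $\E[1/R]\le f_s\le f$. Averaging over the seed and applying Lemma~\ref{lem:frame}(i), we get
\begin{align}
\Delta_{\eqd}-\Delta_0\ge\frac1{2f}-o(\Ex)=\Big(\min\Big\{\frac1{zg(z)},\frac B2\Big\}-o(1)\Big)\Ex.
\end{align}
As $B$ is arbitrary, the theorem follows from this bound, (\ref{eq:equb}) and Theorem~\ref{th:main}.\hfill$\blacksquare$

\end{document}
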